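\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{The Dimension-Free Noise Threshold of PD Control for Non-Affine Stochastic Systems with Conservative Position Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how much control-dependent noise proportional-derivative (PD) control can tolerate, uniformly in the dimension, for a class of second order non-affine stochastic systems. The class is described by bounds on partial derivatives. The position force is conservative, and the input Jacobian of the drift is only required to have its symmetric part bounded below. We find an explicit critical value $M^*$ for the bound $M$ on the input derivative of the diffusion. If $M<M^*$, one explicit pair of scalar gains stabilizes the class in mean square in every dimension. If $M>M^*$, then in all sufficiently high dimensions no pair does. The value $M^*$ lies strictly between the sufficient and the necessary bounds of Zhao and Zhang. The impossibility proof uses smooth, globally Lipschitz plants whose actuators convert noise into a steady force. A two-input version with symmetric input Jacobian shows that too large a derivative gain is destabilizing even when the noise does not depend on the control, and that the stabilizing gains can form a nonconvex set.
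\end{abstract}

\section{Introduction}
A controller with fixed gains can cope with only so much uncertainty, and a basic task of feedback theory is to say how much. The question is especially natural for proportional-integral-derivative (PID) control, which is routinely applied to plants that are nonlinear, noisy and poorly modeled. A design formula answers half of it. The other half requires plants on which every design fails.

Much is now known about the first half. Explicit stabilizing gains under bounds on partial derivatives are given in \cite{zg17,zg22} for deterministic systems, and in \cite{zzg,qz} for stochastic systems whose diffusion does not involve the input. Without noise, exact PID gain regions have recently been found for non-affine multivariable systems \cite{z26}, and for scalar systems and affine systems with symmetric Jacobians \cite{zzg26}. In both works, necessity is proved by testing linear plants.

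Control-dependent noise limits what feedback can achieve even for a known linear plant \cite{ww}. For uncertain nonlinear plants, the closest work is that of Zhao and Zhang \cite{zz}. Let $M$ bound the derivative of the diffusion with respect to the input. They found constants $M_1^*<M_2^*$, independent of the dimension, such that PD control succeeds for $M<M_1^*$ and fails for $M\ge M_2^*$. The second constant again comes from linear plants. They asked what happens in between \cite[Remark 3]{zz}.

We approach this question with nonlinear test plants. The main contributions are the following.

1) Suppose that the position force is conservative and that the input Jacobian of the drift may be nonsymmetric. We compute the threshold $M^*$ for PD stabilizability in all dimensions, leaving only the value $M=M^*$ undecided, and show that $M_1^*<M^*<M_2^*$. Under one further inequality between the derivative bounds, we also determine the gains that work in all dimensions, up to the case of equality in the criterion.

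2) For two or more inputs, we prove a new necessary condition on the gains, which holds even if the input Jacobian is symmetric. It bounds the derivative gain by a multiple of the squared proportional gain, and the multiple is sharp for $M=0$. It also shows that PD control can fail below $M_2^*$ already in the plane.

The test plants use an effect known in physics: a particle diffusing in a narrow channel drifts toward the wider end (the Fick--Jacobs drift, see \cite{bur}). We analyze them by the classical method of averaging through occupation measures \cite{kurtz}. The stability proof uses a Lyapunov function with a potential term, as in the Lur'e--Popov theory \cite{khalil}.

Section II formulates the problem and Section III states the results. Section IV proves them, using two lemmas from the Appendix, and Section V concludes.

\section{Mathematical Formulation}
\subsection{Notations and Definitions}
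We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, and $e_1,e_2$ for the first two basis vectors of $\R^n$. For a matrix $A$, $\|A\|$ is the operator norm and $A^{\rm sym}=(A+A^{\mathsf T})/2$. Put $c^+=\max\{c,0\}$ and
\[
\cQ=\{(a,b):a\ge0,\ b\ge0,\ a^2+b^2=1\}.
\]
Numbered statements of \cite{zz} refer to its arXiv version.

\subsection{The Control System}
Following \cite{zz}, consider
\begin{align}\label{sys}
\dd x_1&=x_2\,\dd t,\nonumber\\
\dd x_2&=f(x_1,x_2,u)\,\dd t+g(x_1,x_2,u)\,\dd B_t,
\end{align}
where $x_1,x_2,u\in\R^n$, $B_t$ is a scalar Brownian motion, and $f,g\in C^1(\R^{3n},\R^n)$ are unknown. For a setpoint $y^*$ and scalar gains $k_p,k_d$, the PD control is
\begin{equation}\label{pd}
u=k_pe+k_d\dot e,\qquad e=y^*-x_1.
\end{equation}
The goal is that, from every initial state,
\begin{equation}\label{goal}
\lim_{t\to\infty}\E\big(|e(t)|^2+|\dot e(t)|^2\big)=0.
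\end{equation}
Fix $L_1,L_2,N_1,N_2>0$ and $M\ge0$.

\begin{Assumption}
$f(y^*,0,0)=g(y^*,0,0)=0$.
\end{Assumption}

\begin{Assumption}
At every point, for $i=1,2$,
\begin{gather*}
\Big\|\frac{\partial f}{\partial x_i}\Big\|\le L_i,\qquad
\Big(\frac{\partial f}{\partial u}\Big)^{\rm sym}\ge I_n,\\
\Big\|\frac{\partial g}{\partial x_i}\Big\|\le N_i,\qquad
\Big\|\frac{\partial g}{\partial u}\Big\|\le M.
\end{gather*}
\end{Assumption}

\begin{Assumption}
The position force is conservative, that is, $x_1\mapsto f(x_1,0,0)$ is a gradient field.
\end{Assumption}

\begin{Definition}
A pair $(k_p,k_d)$ is \emph{stabilizing in dimension $n$} if (\ref{goal}) holds for all $f,g\in C^1(\R^{3n},\R^n)$ satisfying Assumptions 1--3.
\end{Definition}

\begin{Remark}
In \cite{zz} the input condition is written $\partial f/\partial u\ge I_n$. We impose it on the symmetric part, as in \cite{qz,z26}. This matters for Theorems 1(ii) and 2(ii), whose test plants have nonsymmetric input Jacobians, but not for the other statements in the theorems. Assumption 3 is not made in \cite{zz}. It is automatic for $n=1$, and it holds for elastic and gravitational forces. All our negative results remain true without it, since the class then only grows.
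\end{Remark}

We use one result of \cite{zz}, from the proof of its Theorem 1(ii). Put $T_1=N_1+Mk_p$ and $T_2=N_2+Mk_d$. Suppose that (\ref{goal}) holds for those linear plants in the class whose coefficient matrices are multiples of $I_n$. Then
\begin{equation}\label{lin}
\begin{gathered}
k_p>L_1,\qquad k_d>L_2,\\
(k_p-L_1)\big(2(k_d-L_2)-T_2^2\big)>T_1^2.
\end{gathered}
\end{equation}
For $M>0$ this gives $2k_d>M^2k_d^2$ and $2k_pk_d>M^2k_p^2$. Hence every stabilizing pair lies in
\begin{equation}\label{rect}
[L_1,4/M^4]\times[L_2,2/M^2].
\end{equation}

\section{Main Results}
\subsection{The Noise Threshold}
For $(a,b)\in\cQ$, define
\[
\Lambda(a,b)=2b\Big(N_2M+L_2M^2+2\sqrt{N_1M^3a+L_1M^4a^2}\Big),
\]
and let $\Gamma(M)=\max_{\cQ}\Lambda$. The function $\Gamma$ is continuous and increases strictly from $0$ to $\infty$. Let $M^*$ be the solution of
\begin{equation}\label{mstar}
\Gamma(M^*)=1.
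\end{equation}

\begin{Theorem}
Consider (\ref{sys})--(\ref{pd}) under Assumptions 1--3.

(i) If $0\le M<M^*$, there is one pair that is stabilizing in every dimension, with exponential convergence in (\ref{goal}). For $M>0$, let $(a,b)$ maximize $\Lambda$. One may take $k_p=rk_d$, where
\begin{equation}\label{opt}
\begin{aligned}
r&=\frac1b\sqrt{\frac{N_1a}{M}+L_1a^2},\\
k_d&=\frac1{M^2}-\frac1M\Big(\frac{N_1a}{r}+N_2b\Big).
\end{aligned}
\end{equation}

(ii) If $M>M^*$, there is $n_0$ such that no pair is stabilizing in any dimension $n\ge n_0$.
\end{Theorem}

\begin{Remark}
Put $p=4L_1M^4+4N_1M^3$ and $q=2L_2M^2+2N_2M$. In \cite{zz}, $M_2^*$ is defined by $p+q=1$, and $4p+2q\le1$ holds at $M_1^*$. At $M_1^*$ we therefore have
\[
\Gamma<q+2\sqrt p\le\tfrac12-2p+2\sqrt p\le1.
\]
At $M_2^*$, the choice $a^2=p/(1+p)$ gives
\[
\Gamma>b(q+2a\sqrt p)=\frac{1-p}{\sqrt{1+p}}+\frac{2p}{1+p}\ge1.
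\]
Thus $M_1^*<M^*<M_2^*$ for all values of the four constants.
\end{Remark}

\begin{Remark}
As $L_1,L_2,N_2\to0$, the condition $\Gamma<1$ becomes
\[
4N_1M^3<3\sqrt3/8\approx0.65.
\]
The corresponding constants in \cite{zz} are at most $1/4$ for sufficiency and $1$ for necessity. The loss relative to the quartic test $p+q<1$ can also be unbounded. If $q=1-\delta$ with $\delta>0$ small, the choice $a=\sqrt\delta$ shows that $\Gamma\le1$ forces $4N_1M^3=O(\delta^{3/2})$. For small $L_1$, the quartic test allows $4N_1M^3$ to be close to $\delta$.
\end{Remark}

\subsection{The Stabilizing Gains}
For positive gains, write $k=k_d$ and $r=k_p/k_d$. Define the following functions of $(a,b)\in\cQ$:
\begin{equation}\label{GD}
\begin{aligned}
G&=Mk+N_1a/r+N_2b,\\
D_1&=(k-L_1/r-L_2b)\,a^2,\\
D_2&=(k-r-L_2b)\,b^2,\\
\Psi&=G^2/2-D_1-D_2.
\end{aligned}
\end{equation}

\begin{Theorem}
Let $k_p,k_d>0$, and consider (\ref{sys})--(\ref{pd}) under Assumptions 1--3.

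(i) If $\max_\cQ\Psi<0$, the pair is stabilizing in every dimension, with exponential convergence.

(ii) If $\max_\cQ\Psi>0$ and $N_1^2\ge2L_1L_2$, the pair fails to be stabilizing in all sufficiently high dimensions.
\end{Theorem}

The part of this criterion at $(a,b)=(1,0)$ is necessary without any restriction on the constants, and two inputs are enough.

\begin{Theorem}
Let $n\ge2$. Suppose that $(k_p,k_d)$ achieves (\ref{goal}) for all smooth, globally Lipschitz $f,g$ that satisfy Assumptions 1--3 and have $\partial f/\partial u$ symmetric. Then
\begin{equation}\label{planar}
k_d(N_1+Mk_p)^2\le2k_p(k_p-L_1).
\end{equation}
No such pair exists if $4N_1M^3\ge0.9$.
\end{Theorem}

\begin{Remark}
Take $4N_1M^3=0.9$ and $L_1,L_2,N_2$ small. Then $M<M_2^*$, yet PD control fails for $n=2$. So $M<M_2^*$ is not sufficient for the class of \cite{zz}, whichever way its input condition is read.
\end{Remark}

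\begin{Remark}
Let $M=0$ and $n\ge2$. Increasing $k_d$ never violates (\ref{lin}), but it eventually violates (\ref{planar}). Consider the pairs $(t,ct^2)$ with $c>0$ and $t$ large. For them,
\[
\max_\cQ\Psi\le(c^2N_1^2/2-c)t^2+O(t).
\]
By Theorems 2(i) and 3, they are stabilizing exactly when $c<2/N_1^2$. Fix such a $c$ and a large $t_0$. The chord from $(t_0,ct_0^2)$ to $(t,ct^2)$ violates (\ref{planar}) at $k_p=t_0+1$ once $t$ is large. Hence the set of stabilizing gains is not convex.
\end{Remark}

All the negative statements come from the following construction.

\begin{Proposition}
Let $k_p,k_d>0$, and suppose that
\begin{equation}\label{bad}
G^2/2>D_1^++D_2\quad\text{at some }(a,b)\in\cQ.
\end{equation}
Then there are $n_0$ and a neighborhood of $(k_p,k_d)$ with the following property. For each pair in the neighborhood and each $n\ge n_0$, there are smooth, globally Lipschitz $f,g$ satisfying Assumptions 1--3, and an initial state, such that
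\[
\sup_{t\ge0}\E\big(|e(t)|+|\dot e(t)|\big)=\infty.
\]
If (\ref{bad}) holds at $(1,0)$, one can take $n_0=2$ and $\partial f/\partial u$ symmetric.
\end{Proposition}

\section{Proofs of the Main Results}
We use the variables
\[
x=x_1-y^*,\quad v=x_2,\quad s=v+rx,\quad z=(x,s),
\]
and regard $f,g$ as functions of $(x,v,u)$. The closed loop is
\begin{equation}\label{loop}
\dd x=v\,\dd t,\quad \dd s=(rv+f)\,\dd t+g\,\dd B_t,\quad u=-ks.
\end{equation}
Its generator is denoted by $\cL$.

\subsection{Proof of Theorem 1}
(i) The class grows with $M$, so we may assume $M>0$. Put $w(a)=(N_1a/M+L_1a^2)^{1/2}$. By (\ref{GD}),
\begin{equation}\label{psi}
\Psi=G^2/2-k+L_2b+L_1a^2/r+rb^2.
\end{equation}
Substituting $k=(G-N_1a/r-N_2b)/M$ and completing squares, we get
\begin{equation}\label{squares}
\Psi=\frac12\Big(G-\frac1M\Big)^2+\frac{(w-rb)^2}{r}+\frac{\Lambda-1}{2M^2}.
\end{equation}

A maximizer of $\Lambda$ has $a,b>0$. Indeed, $\Lambda(1,0)=0$, and near $a=0$ the term $w$ has order $\sqrt a$ while $b=1-O(a^2)$. The choice (\ref{opt}) makes both squares in (\ref{squares}) vanish at the maximizer. It gives $k>0$, because $N_1a\le Mw^2$ and so
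\[
M(N_1a/r+N_2b)\le M^2wb+MN_2b\le\Gamma/2<1.
\]
For these gains, (\ref{squares}) shows that the maximizer of $\Lambda$ is a stationary point of $\Psi$, viewed as a function of $t=a^2$. This function is concave, being an affine function plus a nonnegative combination of $\sqrt t$, $\sqrt{1-t}$ and $\sqrt{t(1-t)}$. Hence
\[
\max_\cQ\Psi=(\Gamma-1)/(2M^2)<0,
\]
and Lemma 1 in the Appendix applies.

(ii) The function $G$ is positive and strictly increasing in $M$, while $D_1,D_2$ do not depend on $M$. By Lemma 2 in the Appendix, (\ref{bad}) therefore holds for every positive pair when $M>M^*$. Cover the compact set (\ref{rect}) by finitely many of the neighborhoods in Proposition 1, and take the largest $n_0$. \hfill$\square$

\subsection{Proof of Theorem 2}
Part (i) is Lemma 1. For (ii), it suffices to verify (\ref{bad}). Choose $(a,b)$ with $\Psi>0$. Since $G>0$, (\ref{bad}) holds there unless $D_1<0<D_2$. In that case $r<k-L_2b<L_1/r$, so $r^2<L_1$ and
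\[
k-\frac{L_1}{r}<L_2\le\frac{N_1^2}{2L_1}<\frac{N_1^2}{2r^2}\le\frac{G(1,0)^2}{2}.
\]
Then (\ref{bad}) holds at $(1,0)$. \hfill$\square$

\subsection{Proof of Theorem 3}
The pair satisfies (\ref{lin}), so it is positive. Inequality (\ref{planar}) is equivalent to $\Psi(1,0)\le0$, and follows from the last assertion of Proposition 1.

Now let $M>0$, $y=Mk_p/T_1\in(0,1)$ and $\kappa=M^2k_d$. From (\ref{lin}) we have $k_p(2k_d-M^2k_d^2)>T_1^2$, which reads
\[
4N_1M^3<4y(1-y)\,\kappa(2-\kappa).
\]
From (\ref{planar}) we have $\kappa\le2y^2$. If $y^2\ge1/2$, the right side above is at most $4y(1-y)\le2\sqrt2-2<0.9$. Otherwise it is at most $16y^3(1-y)(1-y^2)$. This function is largest on $(0,1)$ at $y=(\sqrt{73}-1)/12$, where it is less than $0.893$. \hfill$\square$

\subsection{Proof of Proposition 1}
The plant has two parts. In the first, a stiff monotone actuator keeps $s$ near a thin wedge. Noise across the wedge then pushes $s$ along it, which sustains a position error. The second part consists of many fast oscillators, which sustain a velocity while contributing almost no position error. The quantities $D_1,D_2$ are the powers that the two parts dissipate, and $G^2/2$ is the power that the noise supplies. The proof makes this balance rigorous in six steps.

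\emph{Step 1: (Construction of the plant)}

If (\ref{bad}) holds at $(1,0)$, we speak of the \emph{planar case} and put $a=\alpha=1$, $b=\beta=0$. Otherwise we may assume $a,b>0$ by continuity. We then choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. The choice is arbitrary if $D_2\le0$. If $D_2>0$, (\ref{bad}) allows us to require
\begin{equation}\label{split}
\alpha^2G^2>2D_1,\qquad\beta^2G^2>2D_2.
\end{equation}

Let $\eps\in(0,1)$ be small and $\eta=\eps^2$. Put $m=0$ in the planar case and $m=\lceil\eps^{-4}\rceil$ otherwise. Identify $\R^n$, $n=2+2m$, with $\R^2\times\mathbb C^m$, and let $P$ be the projection onto $\mathbb C^m$. Let $J$ vanish on $\R^2$ and multiply the $j$th complex coordinate by $\mathrm ij$. Then $J$ is skew-symmetric. Put
\[
\nu_0=m^{-1/2}(1,\dots,1)\in\mathbb C^m,\qquad\nu=\alpha e_2+\beta\nu_0.
\]
In the planar case, $P$, $J$ and $\nu_0$ are zero.

Write $\xi=e_1\cdot s$ and $\zeta=e_2\cdot s$, and define
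\[
h_\pm=(\pm\zeta-\eta\xi)^+,\qquad\Pi(s)=(h_+^2+h_-^2)/2.
\]
The function $\Pi$ is convex and vanishes exactly on the \emph{wedge} $\{|\zeta|\le\eta\xi\}$. Its gradient is
\begin{equation}\label{grad}
\nabla\Pi=-\eta(h_++h_-)e_1+(h_+-h_-)e_2.
\end{equation}
For an integer $K\ge1$, set
\begin{align*}
f^0={}&u+L_1x+L_2(a|v|e_1+bPv)\\
&-KJu/k-K\nabla\Pi(-u/k),\\
g^0={}&\gamma\nu,\qquad\gamma=N_1|x|+N_2|v|+M|u|.
\end{align*}
The map $v\mapsto a|v|e_1+bPv$ is $1$-Lipschitz, because its two terms have orthogonal ranges. The map $u\mapsto-\nabla\Pi(-u/k)$ is the gradient of a convex function. Thus $f^0,g^0$ are globally Lipschitz and satisfy Assumption 2 almost everywhere.

Convolve $f^0,g^0$ with a smooth probability density of small support, and subtract the values at the origin. The resulting $f,g$ are smooth and globally Lipschitz, and satisfy Assumptions 1--3, since $\partial f/\partial x=L_1I_n$. In the planar case $\partial f/\partial u$ is symmetric. We choose the support so small that $|f-f^0|$ and $|g-g^0|$ are at most $1/K$ everywhere. Higher dimensions are reached by appending coordinates with $f_i=u_i$ and $g_i=0$.

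We start from $z_0=(0,e_1)$. Suppose that the proposition is false. Then for every small $\eps$ there is a pair of gains, within $\eps$ of the given one, such that
\begin{equation}\label{bounded}
\sup_{t\ge0}\E|z(t)|<\infty\quad\text{for each }K.
\end{equation}
In Steps 2--5, $\eps$ is fixed and $k,r$ refer to this pair. The constants $C$, and those in $O(\cdot)$, are independent of $\eps$, $m$ and $K$.

\emph{Step 2: (The limit $K\to\infty$)}

Call a function of $z$ \emph{homogeneous} if it is continuous and positively homogeneous of degree one. Call it a \emph{test function} if it is also smooth away from $0$. For homogeneous $\psi$, the quantity
\[
\langle\psi\rangle=\E\int_0^\infty e^{-\eps t}\psi(z(t))\,\dd t
\]
is finite by (\ref{bounded}). Define
\begin{align*}
A&=rv-ks+L_1x+L_2(a|v|e_1+bPv),\\
\cL_0\psi&=v\cdot\nabla_x\psi+A\cdot\nabla_s\psi+\tfrac12\gamma^2\partial_\nu^2\psi,
\end{align*}
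where $\partial_\nu=\nu\cdot\nabla_s$ and $\gamma$ is evaluated at $u=-ks$. For a test function $\psi$, both $\nabla\psi$ and $|z|\nabla^2\psi$ are bounded. Hence $\cL_0\psi$ is homogeneous. Also, as $|g|\le\gamma\le C|z|$, the smoothing changes $\cL\psi$ by a term that tends to $0$ uniformly as $K\to\infty$.

The coefficients of (\ref{loop}) are globally Lipschitz and vanish at $0$, so the solution almost surely never reaches $0$ \cite[Ch.~4, Lemma 3.2]{mao}. It\^o's formula for $e^{-\eps t}\psi(z(t))$ and (\ref{bounded}) now give, as $K\to\infty$,
\begin{multline}\label{ito}
\langle\cL_0\psi\rangle+K\langle(Js-\nabla\Pi)\cdot\nabla_s\psi\rangle\\
=\eps\langle\psi\rangle-\psi(z_0)+o(1).
\end{multline}
Put $R=K\eta(h_++h_-)\ge0$. The choice $\psi=\xi$ yields
\begin{equation}\label{xi}
\langle e_1\cdot A\rangle+\langle R\rangle=\eps\langle\xi\rangle-1+o(1).
\end{equation}
In particular, for large $K$,
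\begin{equation}\label{Rbound}
\langle R\rangle+\tfrac12\le C\langle|z|\rangle.
\end{equation}

The functional $\psi\mapsto\langle\psi\rangle/\langle|z|\rangle$ is integration against a probability measure on the unit sphere of $\R^{2n}$. Along a subsequence of $K$, these measures converge weakly, and $\langle R\rangle/\langle|z|\rangle$ converges to some $\rho\in[0,C]$. Write $[\psi]$ for the limit functional, so that $[|z|]=1$. It has three properties.

First, (\ref{Rbound}) gives $[h_++h_-]=0$. So the limit measure is supported on the wedge, and pointwise estimates inside $[\,\cdot\,]$ are needed only there.

Second, dividing (\ref{ito}) by $K\langle|z|\rangle$ gives $[Js\cdot\nabla_s\psi]=0$ for all test functions. So the limit measure is invariant under the rotations $(x,s)\mapsto(x,e^{\theta J}s)$. Averaging over $\theta\in[0,2\pi]$ turns $Ps$ into $0$. Since the frequencies are distinct, it turns $(\nu_0\cdot s)^2$ into $|Ps|^2/(2m)$.

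Third, let the test function $\psi$ be invariant under these rotations, and put
\[
\lambda(\psi)=\sup_{z\ne0}\big(|\partial_\xi\psi|+|\partial_\zeta\psi|/\eta\big).
\]
By (\ref{grad}), $K|\nabla\Pi\cdot\nabla_s\psi|\le\lambda(\psi)R$. Thus (\ref{ito}) and (\ref{Rbound}) imply
\begin{equation}\label{key}
\big|[\cL_0\psi]\big|\le\lambda(\psi)\rho+\eps[|\psi|]+C|\psi(z_0)|.
\end{equation}

We shall estimate the three nonnegative numbers
\[
S=[\xi],\qquad H=[|Ps|],\qquad W=[\gamma],
\]
each of which is at most $C$. To regularize test functions, we use the rotation-invariant norm
\[
Y=\big(|x|^2+\xi^2+\eta^2\zeta^2+|Ps|^2\big)^{1/2}.
\]
On the wedge, $Y\le|z|\le2Y$. We also use the identity
\begin{equation}\label{sq}
2\psi\,\cL_0\psi=\cL_0(\psi^2)-\gamma^2(\partial_\nu\psi)^2.
\end{equation}

\emph{Step 3: (The position)}

Applying (\ref{key}) to $\psi=e_1\cdot x$ gives
\begin{equation}\label{pos}
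[e_1\cdot x]=S/r+O(\eps).
\end{equation}
Since $\dot x=s-rx$ and $x(0)=0$, we have $\langle|x|\rangle\le\langle|s|\rangle/r$. On the wedge, $|s|\le2\xi+|Ps|$. Therefore
\begin{equation}\label{nondeg}
2S+H\ge r/(1+r).
\end{equation}

Next take $\psi=(|Px|^2+\eps^2Y^2)^{1/2}$. Here $\lambda(\psi)\le2\eps$ and $\psi(z_0)=\eps$, so $[\cL_0\psi]=O(\eps)$ by (\ref{key}). Moreover $|\partial_\nu\psi|\le\eps$, and $\psi\ge\eps|z|/2$ on the wedge. There (\ref{sq}) gives
\[
\cL_0\psi=\frac{Px\cdot Ps}{\psi}-r|Px|+O(\eps|z|).
\]
The first term has zero rotation average. Hence
\begin{equation}\label{Px}
[|Px|]=O(\eps),\qquad[|v|]\ge[|Pv|]\ge H-C\eps.
\end{equation}
Since $|s|\ge a\xi+b|Ps|$, (\ref{pos}) and (\ref{Px}) yield
\begin{equation}\label{supply}
W\ge N_1S/r+N_2H+Mk(aS+bH)-C\eps.
\end{equation}

\emph{Step 4: (The oscillators)}

This step is omitted in the planar case. Take $\psi=(|Ps|^2+\eps^2Y^2)^{1/2}$. As in Step 3, $[\cL_0\psi]=O(\eps)$. We have
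\begin{align*}
PA&=-(k-r-L_2b)Ps+O(|Px|),\\
\cL_0(\psi^2)&=2Ps\cdot PA+\beta^2\gamma^2+O(\eps^2|z|^2),\\
\partial_\nu\psi&=\beta\,\nu_0\cdot s/\psi+O(\eps).
\end{align*}
So on the wedge, (\ref{sq}) gives
\begin{multline*}
\cL_0\psi=\frac{\beta^2\gamma^2}{2\psi}-(k-r-L_2b)|Ps|\\
+O\Big(|Px|+\eps|z|+\frac{(\nu_0\cdot s)^2}{\eps^3|z|}\Big).
\end{multline*}
The error contributes $O(\eps)$ to $[\cL_0\psi]$, by (\ref{Px}), rotation invariance and $m\ge\eps^{-4}$. The Cauchy--Schwarz inequality gives $W^2\le[\gamma^2/\psi][\psi]$, and $[\psi]=H+O(\eps)$. Consequently,
\begin{equation}\label{osc}
\beta^2W^2/2\le(k-r-L_2b)H^2+C\eps.
\end{equation}

\emph{Step 5: (The wedge)}

Choose a smooth $\chi:\R\to\R$ with $\chi(0)=\chi'(0)=0$ and $0\le\chi''\le1$, such that $\chi''=1$ on $[-1,1]$ and $\chi''=0$ outside $[-1-\eps,1+\eps]$. Then $|\chi'|\le1+\eps$ and $|\chi(\tau)-\tau\chi'(\tau)|\le2$. Define
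\[
\sigma=(\xi^2+\eps^2Y^2)^{1/2},\quad\tau=\frac{\zeta}{\eta\sigma},\quad\psi=\eta^2\sigma\chi(\tau).
\]
This $\psi$ is a rotation-invariant test function with $\psi(z_0)=0$ and $|\psi|\le2\eta|z|$. Direct differentiation gives
\begin{align*}
\nabla\psi&=\eta\chi'\nabla\zeta+\eta^2(\chi-\tau\chi')\nabla\sigma,\\
\partial_\nu^2\psi&=\frac{\chi''}{\sigma}(\alpha-\eta\tau\partial_\nu\sigma)^2
+\eta^2(\chi-\tau\chi')\partial_\nu^2\sigma.
\end{align*}
Here $|\nabla\sigma|\le2$ and $|\partial_\nu^2\sigma|\le2/\sigma$. In particular, $\lambda(\psi)\le1+C\eps$.

On the wedge we have $|\tau|\le1$ and $\gamma^2/\sigma\le C|z|/\eps$. Since $\eta=\eps^2$, it follows that there
\[
\cL_0\psi=\frac{\alpha^2\gamma^2}{2\sigma}+O(\eps|z|).
\]
Thus (\ref{key}) gives $\alpha^2[\gamma^2/\sigma]/2\le\rho+C\eps$. On the other hand, (\ref{xi}), (\ref{pos}) and (\ref{Px}) give
\[
\rho\le\eps-[e_1\cdot A]\le(k-L_1/r)S-L_2aH+C\eps.
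\]
Using $W^2\le[\gamma^2/\sigma][\sigma]$ and $[\sigma]=S+O(\eps)$, we obtain
\begin{equation}\label{wedge}
\alpha^2W^2/2\le(k-L_1/r)S^2-L_2aSH+C\eps.
\end{equation}

\emph{Step 6: (The contradiction)}

Let $\eps\to0$ along a sequence on which $(S,H,W)$ converges. The limits satisfy (\ref{nondeg}), (\ref{supply}), (\ref{wedge}) and, outside the planar case, (\ref{osc}), with $\eps=0$ and with the original gains. By (\ref{nondeg}) and (\ref{supply}), $W>0$.

In the planar case, $H=0$, $S>0$ and $W\ge GS$. Then (\ref{wedge}) gives $G^2/2\le D_1$, contrary to (\ref{bad}).

In the other case, (\ref{osc}) forces $D_2>0$, so (\ref{split}) holds. Let $c=\min\{S/a,H/b\}$. By (\ref{supply}), $W\ge cG$. If $S=ca$, then (\ref{wedge}) gives $\alpha^2W^2\le2c^2D_1$. If $H=cb$, then (\ref{osc}) gives $\beta^2W^2\le2c^2D_2$. Either inequality implies $c>0$, and then contradicts (\ref{split}). \hfill$\square$

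\section{Conclusion}
For non-affine systems with conservative position forces and possibly nonsymmetric input Jacobians, PD control stabilizes the uncertainty class in all dimensions when $\Gamma(M)<1$, and fails in high dimensions when $\Gamma(M)>1$. The obstruction is an actuator that converts noise into a steady force. The same effect restricts the derivative gain as soon as there are two inputs.

We have not decided the case $M=M^*$. Nor have we found the exact threshold in a fixed dimension, for symmetric input Jacobians, or without Assumption 3. The test plants have bounded but very large input Jacobians, so it would also be useful to know how much a prescribed upper bound on $\|\partial f/\partial u\|$ raises the threshold.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Auxiliary results}
\begin{Lemma}
Let $k_p,k_d>0$ and $\max_\cQ\Psi<0$. Then, for every $n$ and all $f,g$ satisfying Assumptions 1--3, the closed loop is exponentially stable in mean square.
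\end{Lemma}

\emph{Proof:} Write $f(x,0,0)=\nabla\Phi(x)$ with $\Phi(0)=0$. Then $|\nabla\Phi|\le L_1|x|$ and $|\Phi|\le L_1|x|^2/2$. For $u=-ks$, Assumptions 1 and 2 give
\begin{align*}
s\cdot f&\le s\cdot\nabla\Phi+L_2|v||s|-k|s|^2,\\
|g|&\le N_1|x|+N_2|v|+Mk|s|.
\end{align*}
Let $V=|s|^2/2+\delta|x|^2/2-\Phi(x)$, with $\delta$ to be chosen. Since $(s-v)\cdot\nabla\Phi\le rL_1|x|^2$,
\begin{equation}\label{LV}
\cL V\le(r^2+\delta)\,x\cdot v+F(r^2|x|^2,|v|^2,|s|^2),
\end{equation}
where
\begin{multline*}
F(X,Y,Z)=\frac{L_1}{r}X+rY-kZ+L_2\sqrt{YZ}\\
+\frac12\Big(\frac{N_1}{r}\sqrt X+N_2\sqrt Y+Mk\sqrt Z\Big)^2.
\end{multline*}
This is a linear function plus a nonnegative combination of geometric means. So $F$ is concave and positively homogeneous of degree one. By (\ref{psi}), $F(a^2,b^2,1)=\Psi(a,b)$.

Because $N_1N_2>0$, the function $F(t,1-t,1)$ has inward slope $+\infty$ at both ends of $[0,1]$. Its maximum $-\kappa<0$ is therefore attained in the interior. At that point $\partial_XF$ and $\partial_YF$ have a common value $\mu$, and Euler's identity gives $\partial_ZF=-\mu-\kappa$. By concavity and homogeneity,
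\[
F(X,Y,Z)\le\mu(X+Y-Z)-\kappa Z
\]
for all $X,Y,Z\ge0$.

In (\ref{LV}), $X+Y-Z=-2r\,x\cdot v$. Choosing $\delta=2r\mu-r^2$ thus gives $\cL V\le-\kappa|s|^2$. The formula for $F$ shows that $\mu=\partial_XF>L_1/r$ and $\mu=\partial_YF>r$. Hence $\delta>L_1$.

It follows that $V_1=V+\kappa r|x|^2/2$ lies between two positive multiples of $|z|^2$, and
\begin{align*}
\cL V_1&\le-\kappa\big(|s|^2-r\,x\cdot s+r^2|x|^2\big)\\
&\le-\tfrac\kappa2\big(|s|^2+r^2|x|^2\big).
\end{align*}
The coefficients are locally Lipschitz. It\^o's formula with localization and Fatou's lemma give nonexplosion and exponential decay of $\E|z|^2$. \hfill$\square$

\begin{Lemma}
Let $M=M^*$, and let $(a,b)$ maximize $\Lambda$. For any $k_p,k_d>0$, the inequality $G^2/2\ge D_1^++D_2$ holds at $(1,0)$ or at $(a,b)$.
\end{Lemma}

\emph{Proof:} Put $G_0=G(1,0)=Mk+N_1/r$, and suppose that the inequality fails at $(1,0)$. Then $k-L_1/r>G_0^2/2$. At $(a,b)$ we therefore have
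\[
-D_1\le a^2(L_2b-G_0^2/2).
\]
The inequality to be proved is $\Psi\ge(-D_1)^+$. Since $\Lambda=1$, the identity (\ref{squares}) gives $\Psi\ge(1/M-G)^2/2$. It thus suffices to show that
\begin{equation}\label{need}
(1/M-G)^2+a^2G_0^2\ge2L_2a^2b.
\end{equation}

Let $q=2L_2M^2+2N_2M$, and let $w$ be as in (\ref{squares}). Then $b(q+4M^2w)=1$, so $qb\le1$. As in the proof of Theorem 1(i), $a,b>0$. Stationarity of $\Lambda$ along $\cQ$ gives $4M^2bw'=a/b^2$. Since $aw'\le w$,
\[
1-qb=4M^2bw\ge a^2/b^2\ge a^2\ge2L_2M^2ba^2.
\]
This can be rewritten as
\begin{equation}\label{aux}
1-2N_2Mb\ge2L_2M^2b(1+a^2).
\end{equation}
Finally, $(1/M-G)+G_0\ge1/M-N_2b>0$. By the Cauchy--Schwarz inequality, the left side of (\ref{need}) is at least
\[
\frac{a^2}{1+a^2}\Big(\frac1M-N_2b\Big)^2\ge\frac{a^2(1-2N_2Mb)}{(1+a^2)M^2}.
\]
Now (\ref{need}) follows from (\ref{aux}). \hfill$\square$

\end{document}
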